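\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{crl}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\kk}{\mathfrak k}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fn}{\mathfrak n}
\newcommand{\nil}{\mathrm{nil}}
\newcommand{\Mx}[1]{\mathbf{#1}}
\newenvironment{pf}{\paragraph{Proof}}{\ $\blacksquare$\par\vspace{.2cm}}

\title{Finding the Group of an Observable System,\\
and a Converse to the Two-Frames Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant Kalman filtering starts from a Lie group adapted to the system. We show
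that the dynamics and the sensors determine which groups will do. We consider
analytic control-affine systems near a point where the observability rank
condition and a nondegeneracy condition on the output hold. To each we attach a
finite-dimensional Lie algebra of vector fields, which is computable at generic
points when the equations are rational. The codimension of its orbit is exactly
the least number of estimated variables on which the error and innovation
equations must depend, among errors with as many components as the state. This
number is zero if and only if the system is locally a quotient of a linear
observed system on a group, and the algebra then yields every suitable group
structure. In that case, if innovations are output errors up to rotations and
scalings, the group of this algebra is a two-frames group. The lifted system has
the natural form of Barrau and Bonnabel, up to a rotating fixed frame and explicit
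linear terms in the abelian variables. If instead innovations are arbitrary, the
output is scalar and there are at least two states, the system is locally linear
or lives on $SL(2,\RR)$. For position-aided inertial navigation, $SE_2(3)$ is the
only group structure, and the two IMU biases and the antenna lever arm cost
exactly three variables each.
\end{abstract}

\section{Introduction}

The estimation error of a linear observer obeys the same equations whatever the
trajectory of the system. Much of linear filtering theory rests on this fact, and
the extended Kalman filter loses it. Symmetry-preserving observers \cite{BMR} and
the invariant extended Kalman filter (IEKF) \cite{BB17} showed that it can be
recovered for some nonlinear systems by measuring errors with a group law. Those
systems are the linear observed systems on groups of \cite{BB19}: their dynamics
are group affine and their outputs are group actions.

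The group has to be found first. In \cite{BB22}, Barrau and Bonnabel put this
forward as the central problem of the subject. They solve it for their natural
two-frames systems, whose state consists of a change of frame and of vectors on
which it acts. Their two-frames group (TFG) covers inertial navigation, SLAM and
planar navigation with an unknown lever arm, see also \cite{CBB}. It reduces the
trajectory dependence caused by IMU biases without removing it, and other groups
have since been proposed for that case \cite{For}. Three questions remain.
\emph{Given an arbitrary system in arbitrary coordinates, can one decide whether a
group exists, and compute it? Is the two-frames geometry one possibility among
many? When no group exists, how much trajectory dependence is unavoidable?}

We answer the three questions locally, for analytic control-affine systems that
are observable and whose output is nondegenerate in the sense of
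Def.~\ref{def:reg}. The idea is to collect all infinitesimal transformations of
the state whose effect on each future measurement is a transformation of that
measurement alone. They solve linear equations and form a Lie algebra, which we
call the sensor algebra. It is finite-dimensional even when the innovation may be
any nonlinear function of the measurement. Its group provides an observer, and no
error variable with as many components as the state depends on fewer estimated
variables. When innovations are rotated or scaled output errors, trajectory
independence forces this group to be a TFG. In particular, for three-dimensional
sensors sharing one frame, either the group of frame changes is abelian or the
group is locally $SE_k(3)$. These are the two main cases in which \cite{BB22}
proves frame dynamics to be group affine.

In the closest earlier works, either the geometry is given or the outputs play no
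part. Liu and Shen list the linear observed systems on given two-frames and
multi-frame groups through their automorphisms \cite{LS2}, and study manifolds
with a given connection \cite{LS1}. We also compute automorphisms, in Step 2 of
Thm.~\ref{thm:tfg}. Jouan \cite{Jou} and van Goor and Mahony \cite{vGM}
characterize the controllable systems that lift to a group by the finite dimension
and completeness of the Lie algebra generated by the dynamics. That criterion
ignores the sensors, and constant states such as lever arms are not controllable.
Welde, Link and van Goor \cite{WLvG} show that a given free and proper action
normalized by the dynamics, a ``weak symmetry'', yields a cascade with a group
affine part, and they use it to reduce error dynamics. Our Lemma~\ref{lem:err} is
a version of that reduction, and letting the observer evolve on a group larger
than the state space is the idea of the equivariant filter \cite{EqF}. Finiteness
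theorems for symmetries of differential equations go back to Lie, see
\cite{GM,Kru,KS} for hypotheses related to ours. Thm.~\ref{thm:finite} is a result
of this kind for observed systems with inputs. The new points are that the system
determines the group, that the resulting reduction is optimal, and that the
classification assumes no group at the outset.

Section~\ref{sec:sys} defines the trajectory dependence of a system
(Def.~\ref{def:dep}). Section~\ref{sec:alg} introduces the sensor algebra
(Def.~\ref{def:alg}, Thm.~\ref{thm:finite}) and its computation
(Prop.~\ref{prop:algo}). Section~\ref{sec:obs} gives the exact value of the
dependence (Thm.~\ref{thm:dep}) and all the group structures
(Thm.~\ref{thm:group}). Section~\ref{sec:class} proves the converse to the
two-frames theory (Thm.~\ref{thm:tfg}, Cor.~\ref{crl:3d}) and treats scalar
outputs (Thm.~\ref{thm:scalar}). Section~\ref{sec:appl} is devoted to examples.
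Two technical proofs are placed in the appendix.

\section{Observed systems and trajectory dependence}\label{sec:sys}

This section states the property we want without referring to any group.

\subsection{Systems and innovations}

Let $M$ be a connected analytic manifold of dimension $n$. We consider
\begin{equation}\label{eq:sys}
\boxed{\dot x=f_u(x)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad y=h(x)\in\RR^q,}
\end{equation}
with $f_i$ and $h$ analytic. As in \cite{BB17}, time is continuous and
measurements arrive at arbitrary discrete instants. Unless stated otherwise we
work near a point $x_*\in M$.

\underline{Notation}: Vector fields act on functions as derivations, and
$D_iX=[f_i,X]$. For a word $w=i_1\cdots i_j$ in the letters $0,\dots,m$, possibly
empty, we let $L_w=L_{f_{i_1}}\cdots L_{f_{i_j}}$ and $D_w=D_{i_1}\cdots D_{i_j}$.
Its length is $|w|$ and the reversed word is $\bar w$. The sum $\sum_{w',w''}$
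runs over the $2^{|w|}$ ways of sharing the letters of $w$ between two subwords,
keeping their order.

\begin{dfn}[Classes of innovations]\label{def:inn}
Let $\hat y(\hat x)$ be the output predicted from an initial estimate $\hat x$. An
innovation is a smooth $\RR^q$-valued function $z(\hat x,y)$ in one of the
following classes. Each class comes with a Lie algebra $\fa$ of vector fields on
the output space.
\begin{itemize}
\item \emph{Linear class.} A Lie subgroup $\mathcal C\subset GL(q)$ with Lie
algebra $\mathfrak c$ is fixed, and $z=\Mx\Gamma(\hat x)^{-1}(y-\hat y(\hat x))$
with $\Mx\Gamma$ a smooth map into $\mathcal C$. Then $\fa$ consists of the fields
$y\mapsto\Mx Ty+t$ with $\Mx T\in\mathfrak c$, $t\in\RR^q$.
\item \emph{Nonlinear class.} We only require $\partial_yz$ to be invertible. Then
$\fa$ consists of all smooth local vector fields.
\end{itemize}
\end{dfn}
The innovations of \cite{BB22} are in the linear class, $\Mx\Gamma$ being the
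estimated change of frame. The nonlinear class allows any group action on the
outputs. A class is fixed from now on.

\begin{dfn}[Regular point]\label{def:reg}
The point $x_*$ is regular if the differentials of the components of the $L_wh$
span $T^*_{x_*}M$ (the observability rank condition \cite{HK}), and if:
\begin{itemize}
\item in the linear class, $h(M)$ lies in no affine hyperplane;
\item in the nonlinear class, $h$ is a submersion at $x_*$, and the Lie algebra
generated by the fields $D_wA_a$ spans $T_{x_*}M$, where $A_1,\dots,A_{n-q}$ is an
analytic frame of $\ker dh$.
\end{itemize}
\end{dfn}
Regularity is an open condition. The first item excludes redundant output
components. At generic points the second one says, by Frobenius' theorem, that no
nonconstant vector function of the output obeys a differential equation of its
own. Some such condition is needed: if $h$ is the identity, a nonlinear innovation
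can undo any dynamics. Outputs of that kind, such as magnetometer readings with an
unbiased gyroscope, are covered by the linear class.

\subsection{Trajectory dependence}

An \emph{error variable} on a neighborhood $W$ of $x_*$ is a smooth map
$e:W\times W\to\RR^n$, $(\hat x,x)\mapsto e(\hat x,x)$, with $e(x,x)=0$ and
$\partial_xe$ invertible. We denote by $\phi_u$ the flow of \eqref{eq:sys} over
the duration of a piecewise constant input $u$.

\begin{dfn}[Trajectory dependence]\label{def:dep}
The dependence $r(x_*)$ is the least $r$ for which there exist $W$, an error
variable $e$, a submersion $s:W\to\RR^r$ and $\delta>0$ with the following
property. For every piecewise constant input $u$ with $\|u\|\le1$ and duration at
most $\delta$, there are an innovation $z_u$, with $\hat y=h\circ\phi_u$, and a
function $\eta_u$ such that
\begin{equation}\label{eq:dep}
\boxed{z_u\bigl(\hat x,h(\phi_u(x))\bigr)=\eta_u\bigl(e(\hat x,x),s(\hat x)\bigr)
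\qquad\text{for all }\hat x,x\in W.}
\end{equation}
\end{dfn}
We always have $r\le n$. If the error propagation and the innovation of an
observer are state-trajectory independent as in \cite{BB22}, then $r=0$. If they
involve the estimate only through $r$ variables that obey their own differential
equation, such as bias estimates, then \eqref{eq:dep} holds with that $r$. The
definition asks little, which strengthens the lower bounds below. Nothing is
required of the update step, and the observer may use the whole input history.

\begin{rem}
The error has $n$ components and the prediction uses no measurement. Immersions
into larger linear systems and output injection \cite{KI} are different
mechanisms, to which our lower bounds do not apply.
\end{rem}

\subsection{A prototypical example: position-aided inertial navigation}

Let $R\in SO(3)$, $v$ and $p$ be the attitude, velocity and position of a vehicle,
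$b^\omega$ and $b^a$ the IMU biases, and $\ell$ the antenna lever arm. With inputs
$\omega,a\in\RR^3$ and gravity $g$,
\begin{equation}\label{eq:ins}
\dot R=R(\omega+b^\omega)_\times,\quad \dot v=g+R(a+b^a),\quad \dot p=v,\quad
\dot b^\omega=\dot b^a=\dot\ell=0,\quad y=p+R\ell .
\end{equation}
Each of $b^\omega,b^a,\ell$ is either part of the state or set to zero. When all
three are zero, $SE_2(3)$ gives $r=0$ \cite{BB17}. We compute $r$ in all cases in
Section~\ref{sec:ins}.

\section{The sensor algebra}\label{sec:alg}

\subsection{Definition and finite dimension}

A smooth vector field $X$ is called \emph{projectable} if, near each point of its
domain, $Xh=Z\circ h$ for some $Z\in\fa$. At a regular point the germ of $Z$ is
unique, and we denote it by $\sigma(X)$.

\begin{dfn}[Sensor algebra]\label{def:alg}
The sensor algebra $\kk$ is the set of germs at $x_*$ of smooth vector fields $X$
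such that
\begin{equation*}
\boxed{D_wX\text{ is projectable for every word }w}
\end{equation*}
on some neighborhood of $x_*$ independent of $w$. We let
$\kk(x_*)=\{X(x_*):X\in\kk\}$.
\end{dfn}
Since $XL_{f_i}=L_{f_i}X-D_iX$, induction on $|w|$ gives for any vector field $X$:
\begin{equation}\label{eq:leib}
X(L_wh)=\sum_{w',w''}(-1)^{|w''|}L_{w'}\bigl((D_{\overline{w''}}X)h\bigr).
\end{equation}

\begin{thm}\label{thm:finite}
At a regular point, $\kk$ is a finite-dimensional Lie algebra of analytic vector
fields. The $D_i$ are derivations of $\kk$, the map $\sigma:\kk\to\fa$ is a
homomorphism, and
\begin{equation}\label{eq:faith}
\bigcap_w\ker(\sigma\circ D_w)=0 .
\end{equation}
\end{thm}
\begin{pf}
Brackets of projectable fields are projectable, and $\sigma$ preserves brackets.
As $D_w[X,X']=\sum_{w',w''}[D_{w'}X,D_{w''}X']$, the space $\kk$ is a Lie algebra.
It is stable under the $D_i$ by definition. If all $\sigma(D_wX)$ vanish, then $X$
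annihilates all $L_wh$ by \eqref{eq:leib}, so $X=0$ by observability.

In the linear class, write $(-1)^{|w|}\sigma(D_{\bar w}X)$ as
$y\mapsto\Mx T_wy+t_w$. Then \eqref{eq:leib} reads
\begin{equation}\label{eq:lin}
X(L_wh)=t_w+\sum_{w',w''}\Mx T_{w''}L_{w'}h .
\end{equation}
By observability, $n$ of these scalar equations can be solved for $X$ by Cramer's
rule. So $X$ is analytic and depends linearly on finitely many constants. The
nonlinear class is treated in Appendix~\ref{app:finite}.
\end{pf}

\subsection{Computation}

\begin{prop}\label{prop:algo}
Assume that in some chart containing a regular point the $f_i$ and $h$ are
rational functions over $\mathbb Q$. In the linear class, assume that
$\mathfrak c$ is given by a basis of rational matrices. An algorithm then returns
a nonzero polynomial $\Delta$ and, at any given rational regular point with
$\Delta(x_*)\ne0$, the dimension of $\kk$, the values at $x_*$ of a basis, its
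structure constants and the matrices of the $D_i$.
\end{prop}
The proof is in Appendix~\ref{app:algo}. Rotations fit this setting through Cayley
parameters.

\section{Observer design from the sensor algebra}\label{sec:obs}

In this section $x_*$ is regular. We integrate $\kk$ into a group, build an
observer on it, and show that its dependence is minimal.

\subsection{An observer on the canonical group}\label{sec:constr}

The \emph{canonical group} $K$ is the simply connected Lie group whose algebra of
right-invariant vector fields is isomorphic to $\kk$. We write $X^K$ for the field
corresponding to $X\in\kk$, and $\chi X$ for the left-invariant field with the
same value at $Id$. By Lie's theorems, $\kk$ and $\sigma$ generate local left
actions $\chi\cdot x$ and $\chi\star y$ of $K$, and
\begin{equation}\label{eq:equiv}
h(\chi\cdot x)=\chi\star h(x).
\end{equation}
In the linear class, $\star$ is a global affine action with linear parts in
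$\mathcal C$. Since $K$ is simply connected, the derivation $[f_u,\cdot\,]$ of
$\kk$ defines a vector field $\psi_u$ on $K$ whose flow consists of automorphisms,
with $[\psi_u,X^K]=[f_u,X]^K$.

\begin{lem}\label{lem:err}
Let $\dot x=f_u(x)$ and $\dot{\hat\chi}=\psi_u(\hat\chi)+\hat\chi\Lambda$, where
$\Lambda\in\kk$ may depend on time. Near $(Id,x_*)$, the variable
$\varepsilon=\hat\chi^{-1}\cdot x$ satisfies
$\dot\varepsilon=f_u(\varepsilon)-\Lambda(\varepsilon)$.
\end{lem}
\begin{pf}
Freeze $u$ and $\Lambda$, and let $\mathcal F=(\psi_u+\chi\Lambda,f_u)$. The
fields $\mathcal X=(X^K,X)$, $X\in\kk$, span the tangent spaces of the fibers of
$\varepsilon$. Left- and right-invariant fields commute, so
$[\mathcal F,\mathcal X]=([f_u,X]^K,[f_u,X])$ also annihilates $\varepsilon$.
Hence $\mathcal X(\mathcal F\varepsilon)=0$, and $\dot\varepsilon$ is constant on
the fibers. At $\hat\chi=Id$ we have $\psi_u=0$, and $\dot\varepsilon$ has the
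stated value.
\end{pf}

Choose a subspace $\mathfrak m\subset\kk$ that evaluation at $x_*$ maps
bijectively onto $\kk(x_*)$. Choose a submanifold $\Sigma$ through $x_*$ whose
tangent space is complementary to $\kk(x_*)$. For $s\in\Sigma$ near $x_*$ there is
a unique decomposition
\[
f_u(s)=\gamma_u(s)+\Lambda_{u,s}(s),\qquad \gamma_u(s)\in T_s\Sigma,\quad
\Lambda_{u,s}\in\mathfrak m .
\]
The observer has state $(\hat\chi,s)\in K\times\Sigma$ and estimate
$\hat x=\hat\chi\cdot s$. It reads
\begin{equation}\label{eq:obs}
\boxed{\begin{aligned}
&\dot{\hat\chi}=\psi_u(\hat\chi)+\hat\chi\Lambda_{u,s},\quad \dot s=\gamma_u(s)
&&\text{[Propagation]}\\
&z=\hat\chi^{-1}\star y-h(s),\quad \hat\chi^+=\hat\chi L(z,s),\quad s^+=l(z,s)
&&\text{[Update]}
\end{aligned}}
\end{equation}
with arbitrary gain maps $L$ and $l$ valued near $Id$ and $x_*$. By
Lemma~\ref{lem:err} and \eqref{eq:equiv},
\begin{equation}\label{eq:err}
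\dot\varepsilon=f_u(\varepsilon)-\Lambda_{u,s}(\varepsilon),\qquad
z=h(\varepsilon)-h(s),\qquad \varepsilon^+=L(z,s)^{-1}\cdot\varepsilon .
\end{equation}
The variable $\hat\chi$ has disappeared from all three equations. Moreover
$\varepsilon=s$ solves the first one, so $\hat x$ follows \eqref{eq:sys} during
propagation.

\subsection{The exact value of the trajectory dependence}

Our first main result says that \eqref{eq:obs} cannot be improved.

\begin{thm}\label{thm:dep}
At a regular point,
\[
\boxed{r(x_*)=n-\dim\kk(x_*).}
\]
\end{thm}
\begin{pf}
\emph{Upper bound.} The map $(X,s)\mapsto\exp(X)\cdot s$ is a local diffeomorphism
from $\mathfrak m\times\Sigma$ to $M$. Use its inverse to initialize
\eqref{eq:obs} from $\hat x$, and let $e=\varepsilon-s$ in a chart. This is an
error variable, and $\hat x\mapsto s$ is a submersion. By \eqref{eq:err}, the
innovation after a short input depends only on that input and on the initial $e$
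and $s$. In the linear class $z=\Mx\Gamma^{-1}(y-h(\hat x))$, where $\Mx\Gamma$ is
the linear part of the action of $\hat\chi$, so $z$ is admissible. Thus
$r(x_*)\le\dim\Sigma$.

\emph{Lower bound.} Assume \eqref{eq:dep} holds with some $r$, and let
$\tau\in\ker ds(x_*)$. Define a vector field on $W$ by
\[
X(x)=-\partial_xe(x_*,x)^{-1}\,\partial_{\hat x}e(x_*,x)\,\tau .
\]
Differentiating $e(x,x)=0$ gives $X(x_*)=\tau$. At $(x_*,x)$ the vector
$(\tau,X(x))$ is tangent to a level set of the submersion $(e,s)$. The left-hand
side of \eqref{eq:dep} is constant on that level set, so
\[
X(h\circ\phi_u)=Z_u\circ h\circ\phi_u,\qquad
Z_u(y)=-\partial_yz_u(x_*,y)^{-1}\,\partial_{\hat x}z_u(x_*,y)\,\tau .
\]
In the linear class $Z_u(y)=\Mx\Gamma'\Mx\Gamma^{-1}(y-\hat y)+\hat y'$, where
primes denote derivatives along $\tau$. So $Z_u\in\fa$ in both classes. After
decreasing $\delta$, all the fields $(\phi_u)_*X$ are therefore projectable on one
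connected neighborhood of $x_*$.

Let $u$ take the values $u^1,\dots,u^j$ for durations $t_1,\dots,t_j\ge0$. Then
\[
\partial_{t_1}\cdots\partial_{t_j}\big|_{t=0}(\phi_u)_*X
=(-1)^j[f_{u^j},[\cdots[f_{u^1},X]\cdots]] .
\]
Projectability is preserved by differentiation with respect to parameters. Indeed,
for a field $X'$ it means that $X'h$ lies in a fixed finite-dimensional space
(linear class), or that $A_a(X'h)=0$ for all $a$ (nonlinear class). The $f_u$ with
$\|u\|\le1$ have the same linear span as $f_0,\dots,f_m$, so every $D_wX$ is
projectable and $X\in\kk$. Hence $\ker ds(x_*)\subset\kk(x_*)$, and
$n-r\le\dim\kk(x_*)$.
\end{pf}

\subsection{All the group structures of a system}

Recall that a vector field on a connected Lie group is group affine if it is the
sum of a left-invariant field and of a field whose flow consists of automorphisms
\cite{BB17,Jou}. Its bracket then preserves the left-invariant fields and the
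right-invariant fields.

\begin{dfn}[Group model]\label{def:model}
A group model of \eqref{eq:sys} at $x_*$ consists of:
\begin{itemize}
\item a linear observed system on a Lie group $K'$, that is, group affine fields
$f'_i$ and an output $h'(\chi)=\chi\star b$, where $\star$ is a local left action
with generators in $\fa$;
\item a submersion $\pi$ from a neighborhood of $Id$ to $M$, with $\pi(Id)=x_*$,
$d\pi(f_i')=f_i\circ\pi$ and $h'=h\circ\pi$.
\end{itemize}
If $\pi$ is a local diffeomorphism, the law it induces near $x_*$ is called a
group structure of the system.
\end{dfn}
Outputs of the form $\chi^{-1}\star b$ reduce to this case by taking the opposite
law. Allowing $\dim K'>n$ covers the observable part of unobservable systems such
as SLAM.

\begin{thm}\label{thm:group}
At a regular point the following are equivalent:
\begin{center}
\emph{(a)} $r(x_*)=0$;\qquad \emph{(b)} $\kk(x_*)=T_{x_*}M$;\qquad
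\emph{(c)} the system has a group model.
\end{center}
There is then a group model on $K$, and the right-invariant fields of every group
model project onto a subalgebra of $\kk$. Group structures correspond bijectively
to the subalgebras $\fn\subset\kk$ that are stable under the $D_i$ and that
evaluation maps bijectively onto $T_{x_*}M$. In particular, if \emph{(b)} holds
and $\dim\kk=n$, there is exactly one group structure.
\end{thm}
\begin{pf}
Thm.~\ref{thm:dep} gives (a)$\Leftrightarrow$(b). Under (b) we have
$\Sigma=\{x_*\}$, and Section~\ref{sec:constr} provides the \emph{canonical model}
\[
f'_u=\psi_u+\chi\Lambda_{u,x_*},\qquad b=h(x_*),\qquad\pi(\chi)=\chi\cdot x_* .
\]

Now take any group model, and let $A$ be a left-invariant field. Since
$h'(\chi\exp tA)=\chi\star(\exp(tA)\star b)$, the function $Ah'$ vanishes
identically if it vanishes at one point. The iterated brackets $D_wA$ with the
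$f_i'$ are left-invariant too. Apply \eqref{eq:leib} on $K'$. By induction on
$|w|$, the field $A$ annihilates all $L_wh'$ at one point if and only if all
$(D_wA)h'$ vanish identically. This condition does not depend on the point. As
$L_wh'=(L_wh)\circ\pi$, observability shows that the common kernel of the $dL_wh'$
is $\ker d\pi$. So $\ker d\pi$ is spanned by left-invariant fields.

Right-invariant fields commute with those, so they project onto a Lie algebra
$\fn$ of vector fields near $x_*$. This algebra spans $T_{x_*}M$, is stable under
the $D_i$, and consists of projectable fields. Hence $\fn\subset\kk$, which proves
(b).

If $\pi$ is a local diffeomorphism, evaluation is bijective on $\fn$, and $\fn$
determines the local law. Conversely, the construction of
Section~\ref{sec:constr} applies to any subalgebra $\fn$ as in the statement. It
gives a group structure whose right-invariant fields are $\fn$.
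\end{pf}

A subalgebra $\fn$ as above is the image of a linear right inverse of evaluation,
whose entries are subject to polynomial equations. In the setting of
Prop.~\ref{prop:algo}, the existence of a group structure is therefore decidable
\cite{Tar}. The existence of a group model is only a rank test. In the linear
class the canonical model is also valid in the large.

\begin{prop}\label{prop:global}
In the linear class, assume that every point of $M$ is regular and has $r=0$. Then
for every $x\in M$ there is $\chi\in K$ such that \eqref{eq:sys} started at $x$
and the canonical model started at $\chi$ have the same output, for all piecewise
constant inputs and as long as both trajectories exist.
\end{prop}
\begin{pf}
Let $X\in\kk$ and fix the constants in \eqref{eq:lin}. Near any point, $n$ of
these equations define an analytic field, and the others become analytic
identities. The set of points near which \eqref{eq:lin} is solvable is thus open
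and closed, and the solution is unique. So $X$ extends to $M$, and by
\eqref{eq:leib} its germs belong to the sensor algebras of all points. These
algebras therefore coincide, and $\kk$ spans every tangent space.

The field $X^K$ and the output $h'$ satisfy \eqref{eq:lin} with the same
constants. Along integral curves of $X$ and $X^K$, the families $(L_wh)_w$ and
$(L_wh')_w$ thus solve the same triangular system of affine differential
equations. They agree at $x_*$ and $Id$. Join $x_*$ to $x$ by finitely many
integral curves, and follow the corresponding curves in $K$ up to a point $\chi$.
Then $L_wh(x)=L_wh'(\chi)$ for all $w$. These values determine the Taylor
coefficients of the outputs, which are analytic in the durations of the input
pieces.
\end{pf}

\section{Classification of trajectory-independent systems}\label{sec:class}

We now determine which groups can occur. Let $\alpha$ range over the products of
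the automorphisms $\exp(tD_i)$ of $\kk$. By \eqref{eq:faith}, the kernels of the
maps $\sigma\circ\alpha$ have trivial intersection. Since $\dim\kk<\infty$, there
are $\alpha_1=\mathrm{id},\alpha_2,\dots,\alpha_\mu$ such that
\begin{equation}\label{eq:embed}
(\sigma\circ\alpha_1,\dots,\sigma\circ\alpha_\mu):\kk\to\fa^\mu
\quad\text{is an injective homomorphism.}
\end{equation}

\subsection{Rotated and scaled innovations force the two-frames group}

Let a group $G$ act linearly on a vector space $V$. As in \cite{BB22}, $*$ denotes
all linear actions of $G$, and we also use it for its Lie algebra $\fg$. The TFG
with fixed-frame vectors $V$ is $G\ltimes V$, with law
$(R_1,v_1)(R_2,v_2)=(R_1R_2,v_1+R_1*v_2)$. Every TFG is of this form, since
applying $R$ to a body-frame vector turns it into a fixed-frame vector.

Our second main result is the following. Its hypothesis holds whenever each sensor
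residual may be rotated and scaled, that is, for the innovations that keep
isotropic noise isotropic.

\begin{thm}\label{thm:tfg}
Consider the linear class, and assume that every matrix of $\mathfrak c$ commutes
with its transpose. Let $x_*$ be regular with $r(x_*)=0$. Then $K$ is a two-frames
group $G\ltimes V$, where $G=S\times\RR^j$ and $S$ is compact semisimple or
trivial. Let $\theta\in\RR^j$ be the second component of $R\in G$. After a shift
of the origin of the output space, the canonical model reads
\begin{equation}\label{eq:nf}
\boxed{\begin{aligned}
\dot R&=o_uR+R\,(\omega_u+\Mx N_u\theta),\\
\dot v&=o_u*v+\Mx F_uv+d_u+R*a_u,\\
y&=\Mx Hv+R*b+\Mx H^\theta\theta .
\end{aligned}}
\end{equation}
Here $o_u,\omega_u\in\fg$, $d_u,a_u\in V$, $\Mx F_u$ and $\Mx N_u$ are affine in
$u$, and $G$ acts on the output space through $\mathcal C$. The maps $\Mx F_u$ and
$\Mx H$ commute with the action of $G$. The range of $\Mx N_u:\RR^j\to\RR^j$ acts
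trivially on $V$, and the range of $\Mx H^\theta$ is fixed by $G$. Conversely,
every such system is a linear observed system on $G\ltimes V$.
\end{thm}
\begin{pf}
We use two classical facts.

(F1) Let $\fl$ be a Lie algebra of normal matrices. The orthogonal complement of
an invariant subspace is invariant, so $\fl$ acts completely reducibly and is
reductive \cite{Jac}. It contains no nonzero nilpotent matrix, so its semisimple
part is compact. Thus $\fl$ has an invariant inner product.

(F2) If a reductive Lie algebra acts completely reducibly and without nonzero
fixed vectors on a finite-dimensional space, then every $1$-cocycle is a
coboundary \cite[Thm.~10]{HS}.

\emph{Step 1: the group.} By \eqref{eq:embed}, $\kk$ is an algebra of affine
fields $(\Mx T,t)$ on $E=(\RR^q)^\mu$ with normal linear parts. We use the bracket
$[(\Mx T,t),(\Mx T',t')]=([\Mx T,\Mx T'],\Mx Tt'-\Mx T't)$. It is opposite to the
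bracket of vector fields, so it is the usual bracket of the Lie algebra of $K$.

Let $\fl$ be the algebra of linear parts, $E_0$ their common kernel, and
$E_1=E_0^\perp$. The translations in $\kk$ form an $\fl$-module $\mathfrak t$. By
(F1), $\mathfrak t=(\mathfrak t\cap E_0)\oplus V$ with $V=\mathfrak t\cap E_1$.
Send $(\Mx T,t)$ to the $E_1$-component of $t$ modulo $V$. This map is a cocycle
that vanishes on $\mathfrak t$, so it is a cocycle of $\fl=\kk/\mathfrak t$ with
values in $E_1/V$. By (F2) we can shift the origin of $E$ so that
$t\in E_0\oplus V$ for all elements of $\kk$. Then
\[
\fg=\{(\Mx T,t)\in\kk:\ t\in E_0\}
\]
is a subalgebra and $\kk=\fg\ltimes V$. As a subalgebra of $\fl\oplus E_0$, the
algebra $\fg$ has an invariant inner product. So $\fg=\fs\oplus\fz$, with $\fs$
compact semisimple and $\fz\simeq\RR^j$ central. This gives $K=G\ltimes V$.

\emph{Step 2: the dynamics.} Let $\rho$ be the representation of $\fg$ on $V$, and
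let $D$ be a derivation of $\kk$. The radical of $\kk$ is $\fz\oplus V$, and its
bracket with $\kk$ is $V$. So $D$ preserves $V$. The induced derivation of $\fg$
preserves $\fs$ and $\fz$, and is inner on $\fs$. After subtracting an inner
derivation we may thus write
\[
Dv=\Mx Fv\quad(v\in V),\qquad D\xi=\Mx N\xi+c(\xi)\quad(\xi\in\fg),
\]
where $\Mx N:\fg\to\fz$ vanishes on $\fs$, and $c:\fg\to V$.

The derivation rule on $[\xi,v]$ gives $[\Mx F,\rho(\xi)]=\rho(\Mx N\xi)$. The
right-hand side commutes with $\rho(\xi)$, so
$(\mathrm{ad}\,\rho(\xi))^2\Mx F=0$. Now $\rho(\xi)$ is normal, so
$\mathrm{ad}\,\rho(\xi)$ is diagonalizable over $\mathbb C$. Hence
$[\Mx F,\rho(\xi)]=0$ and $\rho(\Mx N\xi)=0$. The derivation rule on $[\xi,\xi']$
says that $c$ is a cocycle. By (F2) it comes from an inner derivation by an
element of $V$. Therefore
\begin{equation}\label{eq:der}
D=\text{inner}+\Mx F+\Mx N,
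\end{equation}
where $\Mx F$ is extended by zero on $\fg$, and $\Mx N$ by zero on $V$.

Up to sign, $\Mx F$ and $\Mx N$ correspond on $K$ to the fields $\dot v=\Mx Fv$
and $\dot\theta=\Mx N\theta$. An inner derivation corresponds to the difference of
a right-invariant field $(oR,\,o*v+d)$ and a left-invariant field
$(R\omega,\,R*a)$. The dynamics of the canonical model is a sum of fields of these
four types, which gives the first two lines of \eqref{eq:nf}.

\emph{Step 3: the output.} The map $\sigma$ is the first component of
\eqref{eq:embed}. So $v\in V$ acts on the output space by a translation $\Mx Hv$,
and $\Mx H$ commutes with $G$. The translation part of $\sigma(\xi)$, $\xi\in\fg$,
is fixed by $G$ and vanishes on $\fs=[\fg,\fg]$. It thus defines $\Mx H^\theta$,
and $(R,v)\star y=R*y+\Mx Hv+\Mx H^\theta\theta$. This gives the last line of
\eqref{eq:nf}.

Conversely, under the stated conditions this formula defines an action, and the
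flows of $\dot v=\Mx F_uv$ and $\dot\theta=\Mx N_u\theta$ consist of
automorphisms.
\end{pf}

With $o_u=0$, $\Mx N_u=0$ and $\Mx H^\theta=0$, Eq.~\eqref{eq:nf} is a natural
two-frames system in continuous time. The terms in $o_u$ describe a rotating fixed
frame, as in the supplementary material of \cite{BB22}. The only other terms are
those in $\theta$. They allow, for instance, a compass with a biased gyroscope:
$\dot\theta_1=\omega+\theta_2$, $\dot\theta_2=0$,
$y=(\cos\theta_1,\sin\theta_1)$. The condition on $\Mx N_u$ shows that a bias can
never drive a frame that acts on $V$.

\begin{crl}[3D sensors in a common frame]\label{crl:3d}
In Thm.~\ref{thm:tfg}, let $y$ consist of vectors of $\RR^3$, on which
$\mathcal C=SO(3)$ acts term by term. Then either $G$ is abelian, or $K$ is the
double cover of $SE_k(3)=SO(3)\ltimes(\RR^3)^k$ for some $k\ge0$. In the second
case there is no $\theta$, and the $3\times3$ blocks of $\Mx F_u$ and $\Mx H$ are
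multiples of the identity.
\end{crl}
\begin{pf}
By \eqref{eq:faith} and \eqref{eq:der}, an ideal of $\kk$ that lies in
$\ker\sigma$ and is stable under the $\Mx F_u$ and $\Mx N_u$ is zero. We use this
three times.

First, it applies to the sum of the isotypic components of $V$ that do not occur
in the output space. So every irreducible summand of $V$ occurs in the output
space. Second, the kernel of $\fs\to\mathfrak{so}(3)$ then acts trivially on $V$,
so it is such an ideal. Hence $\fs$ is $0$ or $\mathfrak{so}(3)$. Third, let
$\fs=\mathfrak{so}(3)$. The image of $\fz$ in $\mathfrak{so}(3)$ is central, hence
zero, so $\fz$ acts trivially on $V$. No nonzero output vector is fixed, so
$\Mx H^\theta=0$. Thus $\fz$ is such an ideal, and $\fz=0$. The last claim holds
because only scalar matrices commute with $SO(3)$ on $\RR^3$.
\end{pf}

\subsection{Arbitrary innovations}

Part of this picture survives for any sensor. The canonical group is always a
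nilpotent extension, at the Lie algebra level, of the group acting on the output.

\begin{prop}\label{prop:nil}
At a regular point, in either class, $\ker\sigma$ is nilpotent.
\end{prop}
\begin{pf}
Let $\nil$ be the nilradical of $\kk$ and $I=\ker\sigma$. Every derivation maps
the radical into $\nil$ \cite[Ch.~III, Thm.~7]{Jac}. So $\kk/\nil$ is reductive,
and derivations of $\kk$ induce inner derivations on it. Therefore
$I+\nil=\alpha_i^{-1}(I)+\nil$ for each $\alpha_i$ in \eqref{eq:embed}. An element
$X\in I$ thus acts on $\kk/\alpha_i^{-1}(I)$ as an element of $\nil$ does, that
is, nilpotently. The ideals $\alpha_i^{-1}(I)$ have trivial intersection, so
$\mathrm{ad}\,X$ is nilpotent. Engel's theorem concludes.
\end{pf}

For a scalar output we obtain the full list.

\begin{thm}\label{thm:scalar}
Consider the nonlinear class with $q=1$ and $n\ge2$. Assume that $dh(x_*)\ne0$ and
that the observability rank condition holds at $x_*$. Then $r(x_*)=0$ if and only
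if, after local changes of state and output coordinates, the system is one of:
\begin{description}
\item[(a)] $\dot x=\Mx A_ux+d_u$, $y=\Mx Hx$ on $\RR^n$;
\item[(b)] $\dot\chi=o_u\chi+\chi\omega_u$, $y=\chi_{12}/\chi_{22}$ on
$SL(2,\RR)$, with $o_u,\omega_u\in\mathfrak{sl}(2,\RR)$.
\end{description}
\end{thm}
\begin{pf}
We first check that $x_*$ is regular. Otherwise all $D_wA_a(x_*)$ lie in the
hyperplane $\ker dh(x_*)$. We have
$0=L_w(dh(A_a))=\sum_{w',w''}dL_{w'}h(D_{w''}A_a)$. By induction on $|w|$, every
$dL_wh(x_*)$ then vanishes on $\ker dh(x_*)$, which contradicts observability.

Both (a) and (b) are linear observed systems on groups, the action in (b) being by
M\"obius maps. So $r=0$ for both, by Thm.~\ref{thm:group}. Conversely, let
$r(x_*)=0$. Then $\sigma(\kk)$ is a finite-dimensional transitive algebra of
vector fields on the line. By Lie's classification \cite[Ch.~2]{Olv}, in a
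suitable coordinate centered at $h(x_*)$ it is spanned by $\partial_y$, or by
$\partial_y,y\partial_y$, or by $\partial_y,y\partial_y,y^2\partial_y$.

In the first two cases, write $\sigma(X)=(\lambda(X)y+t(X))\partial_y$. By
Prop.~\ref{prop:nil}, $\kk$ is solvable, so $D_i\kk\subset\nil$. The nilpotent
ideal $\sigma(\nil)$ consists of translations, so $\lambda\circ D_i=0$. Let
$\mathcal O$ be the real span of $1$ and the $L_wh$. By \eqref{eq:leib},
$X\varphi-\lambda(X)\varphi$ is constant for all $X\in\kk$ and
$\varphi\in\mathcal O$. If $\varphi$ and $d\varphi$ vanish at $x_*$, these
constants are zero, and then $\varphi=0$ because $\kk$ spans the tangent space.
With observability this gives $\dim\mathcal O=n+1$. Take as coordinates a basis of
the functions of $\mathcal O$ that vanish at $x_*$. As $\mathcal O$ contains $h$
and is stable under the $f_i$, we obtain (a).

In the third case $\ker\sigma$ contains the radical, so it is stable under all
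derivations. By \eqref{eq:faith} it is zero, and $\kk=\mathfrak{sl}(2,\RR)$. All
derivations are inner, so the canonical model is locally (b). It remains to
exclude $n=2$. In that case the proof of Thm.~\ref{thm:group} shows that
$\ker d\pi$ is spanned by a left-invariant field $A$. It lies in the
two-dimensional algebra $\mathfrak b$ that stabilizes $y=0$. The dynamics projects
through $\pi$, so $\omega_u$ normalizes $\RR A$. This normalizer is $\mathfrak b$
if $A$ is nilpotent, and $\RR A$ otherwise. So $\omega_u\in\mathfrak b$, and
$\dot y$ is a function of $y$ and $u$ only. This contradicts observability.
\end{pf}

\section{Applications}\label{sec:appl}

\subsection{Methodology}

Given a system, one checks regularity, solves \eqref{eq:leib} for short words, and
stops when the remaining fields are stable under the $D_i$. Thm.~\ref{thm:dep}
then gives the dependence, and \eqref{eq:obs} gives the observer. We work below in
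the nonlinear class, which gives the strongest uniqueness statements and lower
bounds. The following observation does most of the work.

\begin{lem}\label{lem:rot}
Let $d\in\{2,3\}$. If $\Mx T+\Mx BR^T$ is skew-symmetric for all $R$ in a nonempty
open subset of $SO(d)$, then $\Mx T$ is skew-symmetric and $\Mx B=0$.

Consequently, let $y\in\RR^d$ and $R\in SO(d)$ be independent state variables. If
a vector field satisfies $Xy=Z(y)$ and $XR=dZ(y)R+\Mx B(y)$, then $Z(y)=\Mx Ty+t$
and $XR=\Mx TR$, with $\Mx T$ constant and skew-symmetric.
\end{lem}
\begin{pf}
By analyticity the hypothesis holds on all of $SO(d)$. Averaging over $R$ shows
that $\Mx T$ is skew. Then $\Mx B$ is skew and $\mathrm{tr}(\Mx BR^T)=0$ for all
$R$. The span of $SO(d)$ contains the skew matrices, so $\Mx B=0$. For the second
claim, $(XR)R^T$ is skew, and a vector field whose Jacobian is everywhere skew is
affine.
\end{pf}

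\subsection{Planar navigation with unknown lever arm}

Let $J$ be the rotation by $\pi/2$. The continuous-time version of the lever arm
example of \cite{BB22} is
\[
\dot R=\omega JR,\qquad \dot p=Ru,\qquad \dot\ell=0,\qquad y=p+R\ell,
\]
with $R\in SO(2)$ and inputs $\omega\in\RR$, $u\in\RR^2$.

\begin{prop}
At $(I,0,0)$ this system has exactly one group structure, namely the TFG law with
$p$ in the fixed frame and $\ell$ in the body frame.
\end{prop}
\begin{pf}
Let $\Omega,U_1,U_2$ be the input fields. We have $U_iy=Re_i$ and
$\Omega y=JR\ell$, so the rank condition holds. The fields that move $R\ell$ at
fixed $(y,R)$ lie in $\ker dh$, and their brackets with $\Omega$ move $y$ in all
directions. So every point is regular.

Let $X\in\kk$ and $Z=\sigma(X)$. Eq.~\eqref{eq:leib} for the words $U_i$ gives
$XR=dZ(y)R+\Mx B(y)$ for some $\Mx B$. By Lemma~\ref{lem:rot},
$\dim\sigma(\kk)\le3$. If $Z=0$, then $XR=0$ and $[X,\Omega]R=0$. So
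$\sigma([X,\Omega])$ is a translation, which means that $[X,\Omega]y=JR\,X\ell$ is
constant. Hence $\dim\kk\le5$. The fields
\[
XR=\beta JR,\qquad Xp=\beta Jp+t,\qquad X\ell=R^Tt'
\qquad(\beta\in\RR,\ t,t'\in\RR^2)
\]
are projectable and form a space stable under bracket with $\Omega$ and the $U_i$.
So they are all of $\kk$. They are the right-invariant fields of the TFG, and
Thm.~\ref{thm:group} concludes.
\end{pf}
The factor $R^T$, which distinguishes body-frame vectors in the TFG law, comes out
of the computation.

\subsection{Inertial navigation with IMU biases and lever arm}\label{sec:ins}

\begin{thm}\label{thm:ins}
Consider \eqref{eq:ins}, and let $j\in\{0,1,2,3\}$ of the vectors
$b^\omega,b^a,\ell$ belong to the state. In the nonlinear class, and in the linear
class with $\mathcal C=SO(3)$, every point is regular,
$\kk\simeq\mathfrak{se}_2(3)$, and
\[
\boxed{r=3j .}
\]
If $j=0$, the law of $SE_2(3)$ is the only group structure at $(I,0,0)$. If
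$j\ge1$, there is no group model of any dimension.
\end{thm}
\begin{pf}
Let $f_0$ be the drift, and $\Omega_i$, $U_i$ the gyroscope and accelerometer
fields. We have
\[
U_iy=0,\qquad \Omega_iy=R(e_i\times\ell),\qquad f_0y=v+R(b^\omega\times\ell),
\qquad U_if_0y=Re_i .
\]
The Lie derivatives of $y$ thus give in turn $R,\ell,p,b^\omega,v,b^a$. The fields
$\partial_v$ lie in $\ker dh$, and $[f_0,\partial_v]=-\partial_p$. So every point
is regular. For $\beta,\nu,t\in\RR^3$, let $X_{\beta,\nu,t}$ annihilate
$b^\omega,b^a,\ell$ and satisfy
\[
XR=\beta_\times R,\qquad Xv=\beta\times v+\nu,\qquad Xp=\beta\times p+t .
\]
It commutes with the input fields, $Xy=\beta\times y+t$, and
$[X_{\beta,\nu,t},f_0]=X_{0,\,g\times\beta,\,\nu}$. These are the right-invariant
fields of $SE_2(3)$, and they belong to $\kk$ in both classes. By
Thms.~\ref{thm:dep} and~\ref{thm:group}, it remains to prove that $\dim\kk\le9$ in
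the nonlinear class.

\emph{Attitude.} Let $X\in\kk$ and $Z=\sigma(X)$. The field $U_i$ annihilates all
functions of $y$, so $[U_i,X]y=0$. In \eqref{eq:leib} for $X(U_if_0y)$ only two
terms remain, and they give $XR=dZ(y)R+\Mx B(y)$. By Lemma~\ref{lem:rot}, every
$X\in\kk$ satisfies
\begin{equation}\label{eq:kill}
Xy=\beta\times y+t,\qquad XR=\beta_\times R,\qquad\text{with }\beta,t
\text{ constant.}
\end{equation}
So $\dim\sigma(\kk)\le6$. From now on $X\in\ker\sigma$, so $Xy=0$ and $XR=0$.

\emph{Lever arm.} The vector $[X,\Omega_i]y=R(e_i\times X\ell)$ is a function of
$y$. So $R(X\ell)_\times=\Mx B(y)$ for some $\Mx B$, and $\Mx B(y)R^T$ is skew. By
Lemma~\ref{lem:rot}, $X\ell=0$. It follows that $Xp=0$ and that
$[\Omega_i,X]\in\ker\sigma$.

\emph{Gyroscope bias.} We have $[X,f_0]R=(R\,Xb^\omega)_\times R$. By
\eqref{eq:kill}, $R\,Xb^\omega$ is a constant $\kappa$. The same conclusion
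applies to $[\Omega_i,X]$, for which
$R\,[\Omega_i,X]b^\omega=\kappa\times Re_i$. This is constant only if $\kappa=0$.
So $Xb^\omega=0$.

\emph{Velocity.} Now $[X,f_0]R=0$, so $[X,f_0]y=Xv$ is constant by
\eqref{eq:kill}. This holds for every element of $\ker\sigma$.

\emph{Accelerometer bias.} Suppose in addition that $Xv=0$. Then
$[X,f_0]\in\ker\sigma$, so $[X,f_0]v=R\,Xb^a$ is constant. The field
$[\Omega_i,X]$ also lies in $\ker\sigma$ and annihilates $v$. The argument used
for $b^\omega$ then gives $Xb^a=0$, so $X=0$. Hence $\dim\ker\sigma\le3$.
\end{pf}

Here $s$ may be taken to be the vector of estimated parameters, and
$\varepsilon-s$ amounts to the left-invariant error of the ``imperfect'' IEKF
\cite{Bar}. With position measurements, no other group or error variable involves
fewer estimated variables in the sense of Def.~\ref{def:dep}. Competing
geometries \cite{BB22,For} may still differ in how those variables enter, and so
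in performance.

\subsection{Bearings-only tracking}

Case (b) of Thm.~\ref{thm:scalar} occurs in practice. Consider a target in the
plane with relative position $p$ and constant relative velocity $v$, observed
through the tangent $y=p_1/p_2$ of its bearing. The scale is unobservable. Where
$\det(v\;p)>0$ and $p_2\ne0$, the observable state is
$\chi=(v\;p)/\sqrt{\det(v\;p)}\in SL(2,\RR)$, and
\[
\dot\chi=\chi\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad y=\chi_{12}/\chi_{22}.
\]
So $r=0$, with a M\"obius innovation. The proof of Thm.~\ref{thm:scalar} gives
$\kk=\mathfrak{sl}(2,\RR)$, so this is the only group structure. In particular, no
change of state and output coordinates makes the problem linear.

\section{Conclusion}

Near a regular point of an analytic system, the search for a group reduces to
linear equations built from the dynamics and the sensors. Their solutions give the
least possible trajectory dependence, an observer that attains it, and all the
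group structures. For rotated and scaled innovations, trajectory independence
forces the two-frames geometry in the form \eqref{eq:nf}.

Our results concern exact noise-free error equations in continuous time. Apart
from Prop.~\ref{prop:global} they are local. We have not treated the weaker
requirement that only the Jacobians be trajectory independent, nor the choice of a
group law along unobservable directions.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:finite} in the nonlinear class}
\label{app:finite}

Take a chart, and extend $f_i$, $h$ and $A_a$ holomorphically to a complex
neighborhood of $x_*$. Let $\mathcal D$ be the sheaf of holomorphic differential
operators. It is coherent and its stalks are Noetherian. We use the following
published results.
\begin{itemize}
\item[(G1)] If two holomorphic functions on the cotangent bundle vanish on the
characteristic variety of a coherent $\mathcal D$-module, so does their Poisson
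bracket (Sato--Kawai--Kashiwara; see \cite{Gab,HTT}).
\item[(G2)] A coherent $\mathcal D$-module whose characteristic variety lies in
the zero section is locally free of finite rank over the holomorphic functions
\cite{HTT}.
\item[(G3)] Let $\varphi_1,\varphi_2$ be complex functions on words. If
$\sum_{w',w''}\varphi_1(w')\varphi_2(w'')=0$ for all $w$, then $\varphi_1=0$ or
$\varphi_2=0$. Indeed, this sum is the shuffle product. The shuffle algebra is a
polynomial ring \cite{Rad}, and it suffices to consider the components of lowest
degree.
\end{itemize}

\emph{Step 1: a first-order system.} A field $X$ is projectable if and only if
$dh^l([A_a,X])=0$ for all components $h^l$ and all $a$. Define first-order
operators
\[
P_w^{l,a}X=\sum_{w',w''}dL_{w'}h^l\bigl([D_{w''}A_a,X]\bigr).
\]
Leibniz' rule gives $P_{iw}^{l,a}=L_{f_i}\circ P_w^{l,a}-P_w^{l,a}\circ D_i$. Let
$\mathcal I_j\subset\mathcal D^n$ be the left submodule generated by the
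$P_w^{l,a}$ with $|w|\le j$. Then
\begin{equation}\label{eq:rec}
\mathcal I_{j+1}=\mathcal I_j+\sum_i\mathcal I_j\circ D_i .
\end{equation}
So $\mathcal I_j$ is also generated by the $P_\emptyset^{l,a}\circ D_w$ with
$|w|\le j$, and $\kk$ is the space of germs of real smooth common solutions of all
the $\mathcal I_j$. By the Noetherian property, $\mathcal I_{j+1}=\mathcal I_j$ at
$x_*$ for some $j$. There are finitely many generators, so this equality holds on
a neighborhood. By \eqref{eq:rec} the sequence is stationary there. Let
$\mathcal N=\mathcal D^n/\mathcal I_j$, which is a coherent module.

\emph{Step 2: its characteristic variety.} Let $(x,\xi)$ be a point of the
characteristic variety of $\mathcal N$, with $x$ near $x_*$. The first-order
symbols of the $P_w^{l,a}$ at $(x,\xi)$ have a common null vector
$\tau\in\mathbb C^n\setminus\{0\}$. Otherwise, by Nakayama's lemma, $(x,\xi)$
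would lie outside the support of the graded module of $\mathcal N$. Thus
\[
\sum_{w',w''}dL_{w'}h^l(\tau)\;\xi(D_{w''}A_a)=0\qquad\text{for all }w,l,a .
\]
The observability rank condition persists at complex points near $x_*$. So for
some $l$ the function $w\mapsto dL_wh^l(\tau)$ is nonzero. By (G3),
$\xi(D_wA_a)=0$ for all $w$ and $a$.

For vector fields $B$ and $B'$, the Poisson bracket of $\xi(B)$ and $\xi(B')$ is
$\pm\xi([B,B'])$. By (G1), $\xi(B)$ vanishes on the characteristic variety for
every $B$ in the Lie algebra generated by the $D_wA_a$. By regularity these fields
span $\mathbb C^n$ near $x_*$. So the characteristic variety lies in the zero
section.

\emph{Step 3: conclusion.} By (G2), $\mathcal N$ has a finite basis near $x_*$,
represented by differential operators $Q_1,\dots,Q_N$. For $X\in\kk$, the vector
$Y=(Q_1X,\dots,Q_NX)$ then satisfies
\[
\partial Y/\partial x^i=\Mx B_i(x)Y\quad(i=1,\dots,n),\qquad X=\Mx B_0(x)Y,
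\]
with analytic matrices $\Mx B_i$ that do not depend on $X$. Integrating along rays
from $x_*$ shows that $X$ is analytic and is determined by $Y(x_*)$.
$\blacksquare$

\subsection{Proof of Proposition \ref{prop:algo}}\label{app:algo}

\emph{Linear class.} Increase $j_0$ until the $dL_wh$ with $|w|\le j_0$ have a
nonzero $n\times n$ minor. Let $\Delta$ be the product of its numerator and of the
denominators of the data. Let $\kk_j$ be the space of germs $X$ such that $D_wX$
is projectable for $|w|\le j$. By \eqref{eq:leib} and induction on $|w|$, we have
$X\in\kk_j$ if and only if \eqref{eq:lin} holds for $|w|\le j$, with some
constants $\Mx T_w\in\mathfrak c$ and $t_w\in\RR^q$.

For $j\ge j_0$, Cramer's rule expresses $X$ in terms of these constants. The other
equations become identities between rational functions, that is, a finite linear
system over $\mathbb Q$. So $\kk_j$ is finite-dimensional and has a computable
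basis of rational fields. Moreover
$\kk_{j+1}=\{X\in\kk_j: D_iX\in\kk_j\text{ for all }i\}$. The dimensions therefore
decrease strictly until two consecutive spaces agree, and that space is $\kk$.

\emph{Nonlinear class.} Choose the $A_a$ rational, and regard the $\mathcal I_j$
as modules over the Noetherian ring $\mathbb Q(x)[\partial]$. Janet's algorithm
with an orderly ranking computes their bases and decides their equality
\cite{Rob}. Stop when $\mathcal I_{j+1}=\mathcal I_j$. By \eqref{eq:rec} the
sequence is then stationary. Let $\Delta$ be the product of all the polynomials
inverted in the computation.

Where $\Delta\ne0$, Riquier's theorem provides an analytic solution for any
finitely supported choice of the parametric derivatives at the point. These values
determine the solution, and every other derivative is a computable linear
combination of them. Regular points form a nonempty open set, so
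Thm.~\ref{thm:finite} shows that there are finitely many parametric derivatives.
They are thus linear coordinates on $\kk$. The value $X(x_*)$ and the coordinates
of $[X,X']$ and $D_iX$ involve finitely many derivatives of $X$ and $X'$ at $x_*$,
so they are computable. This last step is Reid's method \cite{Reid}.
$\blacksquare$

\end{document}
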